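# On the Tail Threshold of Riemannian Barycenter Schemes with Fixed Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how heavy the tails of a distribution on a Hadamard manifold can be before fixed step-size stochastic approximation fails to locate its center. For the two barycenter schemes of Durmus, Jiménez, Moulines and Said, a lower bound on the long-run error is proved for every distribution. The plain gradient scheme attains it whenever the mean is finite. It also attains it for arbitrary tails if the manifold has no Euclidean factor and the data spread in all directions. The resulting tail condition for consistency is $m(t\,m(t))\sim m(t)$, where $m$ is the truncated first moment. In particular, Cauchy data can be averaged exactly on the manifolds with no Euclidean factor. Just beyond the threshold, in negative curvature, an explicit fraction of the stationary mass escapes to infinity. Finally, the rescaled scheme has no stationary distribution once the mean is infinite.

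## 1 INTRODUCTION

This paper is concerned with the limits of fixed step-size Stochastic Approximation (SA) for averaging on a Hadamard manifold $\Theta$ with distance $\rho$. Given samples from a distribution $\pi$, the problem is to

$$\text{find }\theta\in\Theta\text{ such that }\int_\Theta \mathrm{Exp}_\theta^{-1}(x)\,\pi(\mathrm dx)=0. \tag{1}$$

If $\pi$ has a first moment, (1) has a unique solution, its barycenter. Recursive estimators with decreasing step-sizes were analyzed by Sturm (2003), Arnaudon et al. (2012) and Bonnabel (2013). Strong laws are now available under a first moment, see Lim and Pálfia (2020) and the quantitative version of Pischke (2026).

We study recursions of the form

$$\theta_{n+1}=\mathrm{Exp}_{\theta_n}\{\tau_{n+1}\mathrm{Exp}_{\theta_n}^{-1}(X_{n+1})\}, \tag{2}$$

where the $X_n$ are independent with law $\pi$. Durmus et al. (2021) consider two choices, both governed by a fixed step-size $\eta$. The *plain scheme* takes $\tau_{n+1}=\eta$. The *rescaled scheme* draws a second independent sample $Y_{n+1}$ from $\pi$ and takes

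$$\tau_{n+1}=(\eta/2)\{\rho^2(\theta_n,Y_{n+1})/2+1\}^{-1/2}. \tag{3}$$

Under a lower curvature bound, they obtain a long-run error of order $\eta$ for the plain scheme when $\pi$ is finitely supported (their Proposition 12). They obtain the same order for the rescaled scheme when $\pi$ has a second moment (their Theorem 13).

Our goal is to find out how far these conditions on $\pi$ can be relaxed. In Euclidean space, averaging stops at the Kolmogorov–Feller condition $t\,\mathbb P(\|X\|>t)\to0$ (Feller, 1971, Chapter VII). For instance, with Cauchy data the plain scheme has the same Cauchy stationary law for every $\eta$. On a curved space the threshold turns out to be different. Writing $m(t)=1+\mathbb E[\rho(\theta^\star,X)\wedge t]$ for a center $\theta^\star$, it is

$$\lim_{t\to\infty} m(t\,m(t))/m(t)=1. \tag{4}$$

The paper makes the following contributions.

1. We prove a lower bound on the long-run error of both schemes, for every distribution on every Hadamard manifold. It shows that (4) is necessary for consistency, and that a second moment is necessary for the rate $\eta$.
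2. We prove a matching non-asymptotic upper bound for the plain scheme. It holds for every integrable $\pi$, and without any moment condition if $\Theta$ has no Euclidean factor and $\pi$ spreads in all directions.
3. In negative curvature, we find the limit of the stationary laws just beyond (4). For isotropic data with tail $e^{\gamma\sqrt{\log s}}/s$, a fraction $e^{-\gamma^2/2}$ of the mass concentrates at the center and the rest escapes to infinity.
4. We find the exact order of the error of the rescaled scheme, and show that its threshold is the first moment. Rescaling therefore reduces the range of admissible tails.

The closest work beyond the first moment is Lee and Jung (2025). They prove that the Kolmogorov–Feller condition suffices for consistency of the *empirical* barycenter of symmetric data on non-compact symmetric spaces, and conjecture that it is not necessary. Proposition 9 confirms this conjecture. It also shows that the empirical barycenter tolerates tails for which (2) fails, so that (4) is a limitation of the recursion. Other non-recursive estimators are studied by Yun and Park (2023) and Schötz (2026). Our lower bounds do not apply to them.

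Several ingredients have earlier roots. Negative curvature is known to improve the concentration of empirical means (Pennec, 2019), and to let a measure at infinity determine a center (Douady and Earle, 1986). Condition (4) is familiar in the theory of slow variation (Bingham et al., 1987). The loss and the use of Huber-type Lyapunov functions follow Durmus et al. (2021). Section 3 relies on a comparison with the classical reflected random walk (Feller, 1971).

**Notations** Fix any point $\theta^\star\in\Theta$. For $\theta\in\Theta$, write $u=\mathrm{Exp}_{\theta^\star}^{-1}(\theta)$ and $r=\|u\|=\rho(\theta^\star,\theta)$. For $X$ with law $\pi$, set

$$Z=\mathrm{Exp}_{\theta^\star}^{-1}(X),\qquad R=\|Z\|,\qquad G(s)=\mathbb P(R>s),\qquad m(s)=1+\int_0^sG .$$

We write $\mathbb E[\xi;\mathsf A]$ for $\mathbb E[\xi\mathbf 1_{\mathsf A}]$. The law $\pi$ is *isotropic* if $Z=RU$ with $U$ uniform on the unit sphere and independent of $R$. The function $m$ is *slowly varying* if $m(2s)/m(s)\to1$. The manifold has a *Euclidean factor* if it is isometric to a product $\mathbb R\times\Theta'$.

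## 2 CONSTANT STEP-SIZE ANALYSIS WITHOUT MOMENT CONDITIONS

### 2.1 Main Results

The next two assumptions are in force everywhere. All proofs are given in the supplement.

**A1.** *$\Theta$ is a complete, simply connected Riemannian manifold of non-positive sectional curvature.*

**MD1.** *$(X_n)$ is i.i.d. with law $\pi$, and $(Y_n)$ is an i.i.d. sequence independent of $(X_n)$. Moreover $\eta\in(0,1/2]$, and $\tau_{n+1}=\tau(\theta_n,Y_{n+1})$ for a measurable function $\tau$ with values in $[0,\eta]$.*

For the lower bound we only need the steps near $\theta^\star$ to have order $\eta$.

**H1$(\lambda)$.** *$\lambda\in(0,1]$, and $\mathbb P(\tau(\theta,Y_1)\ge\lambda\eta)\ge\lambda$ whenever $r\le1$.*

The plain scheme satisfies H1$(1)$. The rescaled scheme satisfies H1$(\lambda)$ with $\lambda=1/(4+2R_{\rm med})$, where $R_{\rm med}$ is a median of $R$.

We measure the error as in Durmus et al. (2021, Theorem 13), by

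$$\mathcal E_n=\frac1n\sum_{k=0}^{n-1}\mathbb E[D^2(\theta_k)],\qquad D^2(\theta)=\frac{r^2}{1+r^2}. \tag{5}$$

It is governed by a tail term and a centering term,

$$J(\eta)=\int_0^\infty\frac{(1\wedge\eta s)\,G(s)}{m(1/\eta)+\eta s}\,\mathrm ds,\qquad B(\eta)=\frac{\|\mathbb E[Z;R\le1/\eta]\|}{m(1/\eta)}. \tag{6}$$

**Theorem 1.** *Assume H1$(\lambda)$. There is $c>0$, depending only on $\Theta$, $\theta^\star$ and $\lambda$, such that for every $\pi$, $\eta$ and $\theta_0$,*

$$\liminf_{n\to\infty}\mathcal E_n\ \ge\ c\,\min\{1,\ J(\eta)+B(\eta)^2\}.$$

To attain this bound, we use the excess of the squared distance over its Euclidean counterpart,

$$\Delta(\theta,X)=\rho^2(\theta,X)-\|u-Z\|^2\ \ge0. \tag{7}$$

**H2.** *There is $c_0\in(0,1]$ such that for all $s\ge2$ and $\theta\in\Theta$,*

$$r^2+\mathbb E[\Delta(\theta,X);R\le s]\ \ge\ c_0\,(r^2\wedge r)\,(1+\mathbb E[R;R\le s]).$$

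Thus H2 asks that the pull towards $\theta^\star$ grow with the truncated first moment. It is verified in Section 2.2.

**Theorem 2.** *Assume H2, or only its instance $s=1/\eta$. For the plain scheme, every $\theta_0$ and every $n\ge1$,*

$$\mathcal E_n\le\frac{16}{c_0\eta n}\log\Big(1+\frac{\rho(\theta^\star,\theta_0)}{m(1/\eta)}\Big)+\frac{176}{c_0}J(\eta)+\frac{64}{c_0^2}B(\eta)^2 .$$

If $\mathbb E\log(1+R)<\infty$, the iterates of the plain scheme converge in law to a unique stationary distribution $\mu^\eta$ (Appendix A). Under H2, the two theorems then give

$$\int_\Theta D^2\,\mathrm d\mu^\eta\ \asymp\ \min\{1,\ J(\eta)+B(\eta)^2\},$$

with constants independent of $\eta$. No regularity of the tail is required.

Call a scheme *consistent at* $\theta^\star$ if $\lim_{\eta\to0}\limsup_n\mathcal E_n=0$. For the plain scheme with a logarithmic moment, this means that $\mu^\eta$ converges weakly to $\delta_{\theta^\star}$.

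**Corollary 3.** *If a scheme satisfies H1$(\lambda)$ with $\lambda$ independent of $\eta$ and is consistent at $\theta^\star$, then (4) holds and*

$$\|\mathbb E[Z;R\le s]\|=o(m(s))\quad\text{as }s\to\infty. \tag{8}$$

*Conversely, under H2, (4) and (8), the plain scheme is consistent at $\theta^\star$.*

When $\mathbb ER<\infty$, (4) is automatic and (8) says that $\theta^\star$ solves (1). When $\pi$ is isotropic, (8) is automatic.

### 2.2 Two Settings Where the Bounds Match

Say that $\pi$ is *spread* if there are $R_0>0$ and a finite measure $\omega$ with full support on the unit sphere of $\mathrm T_{\theta^\star}\Theta$ such that the conditional law of $Z/R$ given $R$ dominates $\omega$, almost surely on $\{R\ge R_0\}$. Isotropic laws are spread.

**Proposition 4.** *H2 holds in each of the following cases.*

*(a) $\mathbb ER<\infty$. One can then take $c_0=1/(1+\mathbb ER)$.*

*(b) $\Theta$ has no Euclidean factor and $\pi$ is spread.*

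Case (b) involves no condition on the tail and no curvature bound beyond A1. It covers hyperbolic spaces, positive definite matrices of determinant one, and every Hadamard surface other than the Euclidean plane.

## 3 ASYMPTOTIC LAW BEYOND THE THRESHOLD

We now describe how consistency is lost when (4) fails.

**A2.** *$\Theta$ has dimension at least $2$ and sectional curvature at most $-\kappa^2$, for some $\kappa>0$.*

**Theorem 5.** *Assume A2. Let $\pi$ be isotropic, with $m$ unbounded and slowly varying, and suppose that*

$$m(t)/m(t\,m(t))\to p\in[0,1]\quad\text{as }t\to\infty .$$

*Then the stationary laws of the plain scheme satisfy, for every $x>0$,*

$$\lim_{\eta\to0}\mu^\eta(r\le x)=p .$$

In words, mass $p$ concentrates at $\theta^\star$ and mass $1-p$ leaves every compact set. All values of $p$ occur. Let $\gamma>0$, $\beta\in(0,1)$ and, for large $s$,

$$G(s)=s^{-1}\exp\{\gamma(\log s)^\beta\}. \tag{9}$$

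Then $m(t)\sim(\gamma\beta)^{-1}(\log t)^{1-\beta}\exp\{\gamma(\log t)^\beta\}$, and so

$$\log\frac{m(t\,m(t))}{m(t)}=(1+o(1))\,\gamma^2\beta\,(\log t)^{2\beta-1}+o(1).$$

Hence $p=1$ for $\beta<1/2$, $p=e^{-\gamma^2/2}$ for $\beta=1/2$, and $p=0$ for $\beta>1/2$.

## 4 APPLICATION TO BARYCENTER ESTIMATION

**The Rescaled Scheme** The second moment assumed for (3) can be lowered to a first moment, at the price of a slower rate, and no further.

**Theorem 6.** *Consider the rescaled scheme, with any $\theta_0$.*

*(a) If $\mathbb ER=\infty$, then for every $\eta\in(0,1/2]$ there is no stationary distribution, and $\mathcal E_n\to1$.*

*(b) If $\mathbb ER<\infty$ and $\theta^\star$ is the barycenter, there are $c,C>0$ independent of $\eta$ such that*

$$c\,\mathbb E[R\wedge\eta R^2]\le\liminf_n\mathcal E_n\le\limsup_n\mathcal E_n\le C\,\mathbb E[R\wedge\eta R^2].$$

**Rates of Convergence** For the rate $\eta$ itself, the moment assumption of Durmus et al. (2021) is optimal on every Hadamard manifold.

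**Corollary 7.** *For either scheme, $\limsup_n\mathcal E_n=O(\eta)$ if and only if $\mathbb ER^2<\infty$ and $\theta^\star$ is the barycenter.*

For heavier tails the rate is found by evaluating $J$. If $\pi$ is isotropic and $\Theta$ has no Euclidean factor, the plain scheme behaves as follows.

| Order of $G(s)$ | Order of $\int D^2\,\mathrm d\mu^\eta$ |
|---|---|
| $s^{-2}$ | $\eta\log(1/\eta)$ |
| $s^{-\alpha}$, $1<\alpha<2$ | $\eta^{\alpha-1}$ |
| $s^{-1}$ | $\log\log(1/\eta)/\log(1/\eta)$ |
| (9) with $\beta<1/2$ | $\{\log(1/\eta)\}^{2\beta-1}$ |
| (9) with $\beta\ge1/2$ | $1$ |

**Cauchy Data** The third row yields a geometric characterization.

**Corollary 8.** *Let $Z$ be a standard Cauchy vector, that is, $\mathbb Ee^{\mathrm i\langle\xi,Z\rangle}=e^{-\|\xi\|}$. For the plain scheme, $\mu^\eta$ converges weakly to $\delta_{\theta^\star}$ as $\eta\to0$ if and only if $\Theta$ has no Euclidean factor.*

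The cone of positive definite matrices is the product of a line with the matrices of determinant one. With Cauchy data on this cone, the normalized matrix therefore concentrates, while the determinant does not.

**Comparison with the Empirical Barycenter** Let $\hat\theta_n$ minimize $\sum_{i\le n}\rho^2(\cdot,X_i)$.

**Proposition 9.** *Assume H2 and (8), and that $m$ is slowly varying. Then $\hat\theta_n\to\theta^\star$ in probability.*

Consider isotropic data on hyperbolic space with tail (9) and $\beta>1/2$. The empirical barycenter is consistent, although the Kolmogorov–Feller condition fails. Meanwhile all the mass of $\mu^\eta$ escapes to infinity.

## A Supplementary notation

Throughout the proofs,

$$t=1/\eta,\qquad M=m(t),\qquad W(\theta)=r^2\wedge1 .$$

Note that $W/2\le D^2\le W$, $1\le M\le1+t$ and $G(t)\le\eta M$. Let $Q$ be the Markov kernel of (2). Let $\theta'$ be the result of one step from $\theta$, with sample $X$ and independent step $\tau$. Put $r'=\rho(\theta^\star,\theta')$ and $d=\rho(\theta,X)$.

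We use three standard properties of Hadamard manifolds (Bridson and Haefliger, 1999; Sturm, 2003). Exponential maps do not decrease distances. The distance between two geodesics is convex. Finally, $r'^2\le(1-\tau)r^2+\tau R^2-\tau(1-\tau)d^2$.

The triangle inequality gives $r'\ge r-\tau d$, $r'\ge R-(1-\tau)d$ and $d\le r+R$. Together with the properties above, this yields

$$|(1-\tau)r-\tau R|\le r'\le(1-\tau)r+\tau R, \tag{10}$$

$$r'^2\le\|(1-\tau)u+\tau Z\|^2-\tau(1-\tau)\Delta(\theta,X). \tag{11}$$

For the plain scheme, (11) and $\eta\le1/2$ imply

$$r'^2-r^2\le-\tfrac32\eta r^2-\tfrac12\eta\Delta(\theta,X)+2\eta(1-\eta)\langle u,Z\rangle+\eta^2R^2. \tag{12}$$

The law $\mu^\eta$ is obtained by backward iteration (Diaconis and Freedman, 1999). The update maps $F_n$ of the plain scheme are $(1-\eta)$-Lipschitz. Hence consecutive terms of the sequence $F_1\circ\dots\circ F_n(\theta_0)$ are within distance $(1-\eta)^n\rho(\theta_0,X_{n+1})$. Under a logarithmic moment, these distances are almost surely summable by the Borel–Cantelli lemma. The limit does not depend on $\theta_0$. Its law $\mu^\eta$ is the unique stationary law and the weak limit of the laws of $\theta_n$.

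## B Proofs of Section 2

Splitting the integral in (6) at $t$ and $tM$ shows that $J=J(\eta)$ lies between $\tilde J/2$ and $\tilde J$, where

$$\tilde J=\frac1{tM}\int_0^tsG(s)\,\mathrm ds+\frac{m(tM)-M}{M}+t\int_{tM}^\infty\frac{G(s)}s\,\mathrm ds. \tag{13}$$

**Lemma 10.** *(a) If $m$ is slowly varying, then $\zeta(s):=sG(s)/m(s)\to0$, and as $T\to\infty$,*

$$\int_0^TsG(s)\,\mathrm ds=o(Tm(T)),\qquad\int_T^\infty\frac{G(s)}s\,\mathrm ds=o\Big(\frac{m(T)}T\Big).$$

*In particular $\mathbb E\log(1+R)<\infty$.*

*(b) $J(\eta)\to0$ as $\eta\to0$ if and only if (4) holds.*

*Proof.* (a) Since $G$ is non-increasing, $sG(s)\le2\{m(s)-m(s/2)\}$, so $\zeta\to0$. The first integral is at most $m(T)\int_0^T\zeta$. Since $(\log m)'(s)=\zeta(s)/s$ almost everywhere, we have $m(s)\le m(T)(s/T)^{1/2}$ for $s\ge T$ once $T$ is large. The second integral is then at most $2T^{-1}m(T)\sup_{s\ge T}\zeta(s)$.

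(b) The middle term of (13) tends to zero exactly when (4) holds. Condition (4) also implies slow variation: either $m$ is bounded, or $m\ge2$ eventually. The other two terms then tend to zero by (a). ∎

### B.1 Proof of Theorem 1

Here $C$ denotes constants depending only on $\Theta,\theta^\star,\lambda$. Let

$$\delta=\liminf_n\frac1n\sum_{k<n}\mathbb E[W(\theta_k)].$$

It suffices to find $\delta_0>0$, depending on the same data, such that $\delta\le\delta_0$ implies $J+B^2\le C\delta$.

For a bounded measurable $g$, a real $\alpha_0$ and $\alpha_1,\alpha_2\ge0$, telescoping and Jensen's inequality show that

$$Qg-g\ge\alpha_0-\alpha_1\sqrt W-\alpha_2W\ \text{ on }\Theta\quad\Longrightarrow\quad\alpha_0\le\alpha_1\sqrt\delta+\alpha_2\delta. \tag{14}$$

We apply (14) to three functions.

**Step 1: large jumps.** Let $a=\lambda/4$, $b\ge1$ and $g=\psi(r)$, where

$$\psi(x)=\int_0^x\frac{\mathbf 1_{[a,b]}(y)}{M+y}\,\mathrm dy,\qquad\text{and set}\qquad K_b=\int_{t/2}^{bt}\frac{G(s)}{M+\eta s}\,\mathrm ds .$$

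If $r\le a$, then $g(\theta)=0$, and (10) gives $r'\ge\lambda\eta R-a$ on $\{\tau\ge\lambda\eta\}$. With the substitution $y=\lambda\eta s-a$,

$$Qg-g\ge\lambda\int_a^b\frac{G((y+a)t/\lambda)}{M+y}\,\mathrm dy\ge\lambda^2\eta K_b .$$

For arbitrary $r$, (10) gives $r'\ge((1-\eta)r-\eta R)_+$. We have $\psi(r)-\psi((1-\eta)r)\le-\log(1-\eta)\le2\eta$. Moreover, the increment of $\psi$ over an interval of length at most $\eta R$ is at most $\int_0^{\eta R\wedge b}(M+y)^{-1}\mathrm dy$. The mean of this last quantity is

$$\eta\int_0^{bt}\frac{G(s)}{M+\eta s}\,\mathrm ds\le\eta(1+K_b).$$

Thus $Qg-g\ge-\eta(3+K_b)$ everywhere. Since $\mathbf 1_{r>a}\le W/a^2$, (14) gives

$$\lambda^2K_b\le(3+2K_b)\,\delta/a^2.$$

If $\delta\le\lambda^2a^2/4$, we can absorb the last $K_b$ and let $b\to\infty$. Using also $K_\infty\ge tG(t)/(4M)$, we get

$$K_\infty\le C\delta,\qquad tG(t)/M\le C\delta. \tag{15}$$

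**Step 2: two estimates.** If $g$ is Lipschitz and constant on $\{r\ge3\}$, then

$$|Qg-g|\le C\,\mathrm{Lip}(g)\,\eta M. \tag{16}$$

Indeed, the event $R>t$ has probability at most $\eta M$. On $\{R\le t\}$, the increment of $g$ vanishes if $r>8$, by (10), and is otherwise at most $\mathrm{Lip}(g)\,\eta(8+R)$ in absolute value.

Next, let $\Pi$ be parallel transport along the geodesic from $\theta^\star$ to $\theta$. We claim that

$$\|\mathrm{Exp}_\theta^{-1}(X)-\Pi Z\|\le Cr(1+R)\qquad\text{for }r\le1. \tag{17}$$

Since $-\mathrm{Exp}^{-1}_\theta(X)$ is the gradient of the convex function $\rho^2(\cdot,X)/2$, it suffices to bound its Hessian by $C(1+R)$ on $\{r\le1\}$. The curvature is bounded on the compact set $\{r\le2\}$, so the Hessian comparison theorem gives the bound when $d\le1$.

If $d>1$, let $y$ be the point of $[\theta,X]$ at distance $1$ from $\theta$. Then $\rho(\cdot,X)\le\rho(\cdot,y)+\rho(y,X)$, with equality at $\theta$. Hence $\mathrm{Hess}\,\rho(\cdot,X)\le\mathrm{Hess}\,\rho(\cdot,y)\le C$ at $\theta$. The Hessian of $\rho^2(\cdot,X)/2$ is therefore at most $1+Cd$, which proves (17).

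**Step 3: centering.** Put

$$A=\eta\,\mathbb E[(R\wedge t)^2]/M .$$

Then $A\le1$, $B\le1$, $G(t)\le\eta MA$ and $J\le A/2+K_\infty$.

Choose a unit vector $w$ with $\langle w,\mathbb E[Z;R\le t]\rangle=MB$. Let $g(\theta)=\chi(\theta)\langle w,u\rangle$, where $\chi$ is a fixed smooth function supported in $\{r<3\}$ with $\chi(\theta^\star)=1$. The Hessian of $g$ is bounded by $C$, and $\|\mathrm{grad}\,g(\theta)-\Pi w\|\le Cr$. For $r\le1$ and $R\le t$, Taylor's formula and (17) give

$$g(\theta')-g(\theta)\ge\tau\langle w,Z\rangle-C\eta r(1+R)-C\eta^2R^2 .$$

On $\{R>t\}$ the increment is at least $-C$. For $r\le1$ we have $\mathbb E\tau\ge\lambda^2\eta$, and so

$$(Qg-g)/(\eta M)\ge\lambda^2B-CA-C\sqrt W .$$

By (16) this also holds for $r>1$, after enlarging $C$. Thus (14) yields

$$B\le C(A+\sqrt\delta). \tag{18}$$

**Step 4: small jumps.** Let $g=r^2\wedge9$. If $r\le1$ and $R\le t$, then $r'\le2$ by (10). Since $\mathrm{Exp}_\theta$ does not decrease distances and $\mathrm{Exp}_\theta^{-1}(\theta^\star)=-\Pi u$, we have $r'\ge\|\Pi u+\tau\mathrm{Exp}_\theta^{-1}(X)\|$. By (17) and $d^2\ge R^2/2-r^2$,

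$$g(\theta')-g(\theta)\ge2\tau\langle u,Z\rangle-C\eta r^2(1+R)+\tau^2R^2/2 .$$

On $\{R>t\}$ the increment is at least $-r^2$. Using $\mathbb E\tau^2\ge\lambda^3\eta^2$ for $r\le1$, and (16) for $r>1$, we obtain on all of $\Theta$

$$\frac{Qg-g}{\eta M}\ge\frac{\lambda^3}2\Big(A-\frac{tG(t)}M\Big)-2B\sqrt W-CW .$$

By (14) and (15), $A\le C(\delta+B\sqrt\delta)$. Inserting (18) gives $A\le C(\delta+A\sqrt\delta)$. For $\delta$ small enough, it follows that $A\le C\delta$, and then $B^2\le C\delta$ by (18). With (15), this gives $J+B^2\le C\delta$. ∎

### B.2 Proof of Theorem 2

Since $\mathcal E_n\le1$, we may assume $J\le1/24$. Define

$$V(\theta)=\psi(r),\qquad\psi(x)=\int_0^x\frac{1\wedge y}{M+(1\vee y)}\,\mathrm dy\le\log(1+x/M).$$

Fix $\theta$, and put $\bar r=1\vee r$ and $s=t\bar r$. The function $y\mapsto\psi(\sqrt y)$ has derivative $\{2\bar r(M+\bar r)\}^{-1}$ at $y=r^2$, so it is concave. Therefore

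$$V(\theta')-V(\theta)\le\frac{r'^2-r^2}{2\bar r(M+\bar r)}. \tag{19}$$

For $x\ge1$, restricting the integral in (6) to $[tx/2,tx]$ gives

$$tx\,G(tx)\le4(M+x)J. \tag{20}$$

In particular $G(t)\le8J\le1/3$ and $tG(t)\le8MJ\le M/2$.

*The event $R>s$.* By (10), $r'\le r+\eta R$, and $\psi'(r+y)\le1/\{M+(\bar r\vee y)\}$ for $y\ge0$. Hence, by (20),

$$\mathbb E[V(\theta')-V(\theta);R>s]\le\frac{\bar r\,G(s)}{M+\bar r}+\eta\int_s^\infty\frac{G(y)}{M+\eta y}\,\mathrm dy\le5\eta J .$$

*The event $R\le s$.* We integrate the terms of (12). First, $\eta y\le\bar r(1\wedge\eta y)$ for $y\le s$, so

$$\eta^2\mathbb E[R^2;R\le s]\le2\eta\int_0^s\eta yG(y)\,\mathrm dy\le2\eta\bar r(M+\bar r)J .$$

Second, (20) gives

$$\|\mathbb E[Z;R\le s]\|\le MB+tG(t)+\int_t^sG\le MB+5(M+\bar r)J .$$

Third, $\mathbb P(R\le s)\ge2/3$ and $1+\mathbb E[R;R\le t]=M-tG(t)\ge M/2$. Also $r^2=\bar r^2W$ and $r^2\wedge r=\bar rW$. By $\Delta\ge0$ and H2 at level $t$,

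$$\mathbb E[\tfrac32r^2+\tfrac12\Delta;R\le s]\ge\tfrac12r^2+\tfrac14c_0(r^2\wedge r)M\ge\tfrac14c_0\,\bar r(M+\bar r)W .$$

Insert these three bounds in (19), use $r/\bar r=\sqrt W$, and add the contribution of $R>s$. This gives

$$QV-V\le\eta\Big\{-\frac{c_0}8W+B\sqrt W+11J\Big\}\le\eta\Big\{-\frac{c_0}{16}W+\frac{4B^2}{c_0}+11J\Big\}.$$

Summing along the chain and using $V\ge0$ and $D^2\le W$ proves the theorem. ∎

### B.3 Proof of Corollary 3

By Lemma 10(b), conditions (4) and (8) together are equivalent to $J(\eta)+B(\eta)^2\to0$. Apply Theorems 1 and 2. ∎

### B.4 Proof of Proposition 4

Case (a) follows from $\Delta\ge0$. For (b), write $\mathrm{Exp}=\mathrm{Exp}_{\theta^\star}$, and for unit vectors $e,w$ let

$$\Delta_{r,\ell}(e,w)=\Delta(\mathrm{Exp}(re),\mathrm{Exp}(\ell w))=2r\ell\,\{\langle e,w\rangle-\cos\tilde\alpha\}.$$

Here $\tilde\alpha$ is the angle corresponding to $\theta^\star$ in the Euclidean triangle with the same side lengths. This angle is non-decreasing in $r$ and in $\ell$ (Bridson and Haefliger, 1999, Proposition II.3.1). Hence so is $\Delta_{r,\ell}/(r\ell)$.

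The function $\Delta$ is smooth, non-negative, and zero at $\theta=\theta^\star$. Therefore, uniformly in $e,w$ for fixed $\ell$,

$$\Delta_{r,\ell}(e,w)=r^2q(e,\ell w)+O(r^3),\qquad q(e,v)=\mathrm{Hess}_{\theta^\star}\{\rho^2(\cdot,\mathrm{Exp}\,v)/2\}(e,e)-1 .$$

The function $q$ is continuous and non-negative, and $q(e,\ell w)/\ell$ is non-decreasing in $\ell$.

*Claim: for each $e$ there is $v$ with $q(e,v)>0$.* Suppose instead that $q(e,\cdot)\equiv0$. Fix $v$ and let $\sigma(s)=\mathrm{Exp}(sv)$. Let $\bar e$ be the parallel field along $\sigma$ with $\bar e(0)=e$, and $\xi$ the Jacobi field with $\xi(0)=e$ and $\xi(1)=0$. With $\mathcal R$ the curvature tensor, the second variation formula and the Cauchy–Schwarz inequality give

$$1=1+q(e,v)=\int_0^1\{\|\xi'\|^2-\langle\mathcal R(\xi,\dot\sigma)\dot\sigma,\xi\rangle\}\ge\int_0^1\|\xi'\|^2\ge1 .$$

Equality forces $\xi(s)=(1-s)\bar e(s)$, and the Jacobi equation then gives $\mathcal R(\bar e,\dot\sigma)\dot\sigma=0$. Thus $s\bar e(s)$ is also a Jacobi field, so $\mathrm d\,\mathrm{Exp}_v(e)=\bar e(1)$. Consequently $\mathrm d\,\mathrm{Exp}_v$ agrees with parallel transport on the span of $e$ and $v$.

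Since $v$ is arbitrary, $\mathrm{Exp}$ preserves the length of curves in every plane containing $e$. It does not decrease distances, so it embeds each such plane isometrically. Hence $\Theta$ is the union of the geodesic lines parallel to $\mathrm{Exp}(\mathbb Re)$. Such a union is isometric to a product with $\mathbb R$ (Bridson and Haefliger, 1999, Theorem II.2.14). This contradiction proves the claim.

The sets $\{e:\int q(e,\ell w)\,\omega(\mathrm dw)>0\}$ are open and increase with $\ell$. They cover the unit sphere, by the claim and the full support of $\omega$. By compactness, one of them, say for $\ell=R_1\ge R_0$, is the whole sphere. So there are $c>0$ and $r_1\in(0,1]$ such that

$$\int\Delta_{r,R_1}(e,w)\,\omega(\mathrm dw)\ge cR_1r^2\qquad\text{for all }e\text{ and }r\le r_1.$$

By monotonicity, for all $r>0$ and $\ell\ge R_1$,

$$\int\Delta_{r,\ell}(e,w)\,\omega(\mathrm dw)\ge c\,\ell\, r(r\wedge r_1)\ge cr_1\ell\,(r^2\wedge r).$$

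Conditioning on $R$ gives $\mathbb E[\Delta;R\le s]\ge cr_1(r^2\wedge r)\,\mathbb E[R;R_1\le R\le s]$. Hence H2 holds with $c_0=\min\{cr_1,1/(1+R_1)\}$. ∎

## C Proofs of Section 3

We prove Theorem 5. The law $\mu^\eta$ exists by Lemma 10(a), and H2 holds by Proposition 4(b). All limits are taken as $\eta\to0$.

Write $\mathcal Ag=(Qg-g)/(\eta M)$, so that $\mu^\eta(\mathcal Ag)=0$ for bounded $g$. Set

$$N(x)=m(xt)/M,\qquad N'(x)=tG(xt)/M=\mathbb P(\eta R>x)/(\eta M).$$

The function $N$ is concave and increasing, $N(1)=1$, $N(0)\to0$, and $N(x)\to1$ for fixed $x>0$.

**Step 1: fixed annuli carry no mass.** Fix $y>0$ and take $g=r^2\wedge y^2$. For $r>y$ we have $\mathcal Ag\le0$. For $r\le y$, bound the increment of $g$ by (12) on $\{R\le t\}$, and by $y^2$ on $\{R>t\}$. Isotropy, H2 and Lemma 10(a) give, uniformly in $\theta$,

$$\mathcal Ag\le-(c_0/4)(r^2\wedge r)\mathbf 1_{r\le y}+o(1).$$

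Therefore

$$\mu^\eta(x\le r\le y)\to0\qquad\text{for all }0<x<y. \tag{21}$$

It remains to prove that $\mu^\eta(r\le1)\to p$.

**Step 2: an outer radius.** Suppose first that $p>0$. Fix $k\ge1$ and let $b=M/k$. By slow variation, $N(b)\to1/p$.

Apply Theorem 2 with the distance $\rho/b$, which leaves the recursion unchanged. The quantity $M$ is replaced by $M_b\le1+m(bt)/b=1+kN(b)$, which is bounded. Since $\Delta\ge0$, H2 at level $t$ holds with $c_0=1/M_b$. The centering term vanishes by isotropy. By Lemma 10(a), the tail term is at most

$$\int_0^\infty\frac{(1\wedge\eta s)G(bs)}{1+\eta s}\,\mathrm ds\le\frac1{b^2t}\int_0^{bt}sG(s)\,\mathrm ds+t\int_{bt}^\infty\frac{G(s)}s\,\mathrm ds=o\Big(\frac{m(bt)}b\Big)=o(1).$$

Thus $\mu^\eta(r>b)\to0$. Letting $k$ grow slowly enough as $\eta\to0$, we obtain $b=b(\eta)$ with $\mu^\eta(r>b)\to0$ and

$$b\to\infty,\qquad b=o(M),\qquad N(b)\to\Lambda, \tag{22}$$

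where $\Lambda=1/p$.

If $p=0$, fix any $\Lambda>1$ and define $b$ by $N(b)=\Lambda$. Then (22) holds again, because $N(x)\to1$ and $N(M/k)\to\infty$ for fixed $x$ and $k$.

In both cases $N$ is bounded on $[1,2b]$. By Lemma 10(a), uniformly for $x$ in this interval,

$$0\le N(2x)-N(x)\le xN'(x)=\zeta(xt)N(x)\to0. \tag{23}$$

**Step 3: the reflected walk.** Fix $a\ge2$, and let

$$g=\psi(r),\qquad\psi(x)=\int_0^xN(y)^{-2}\mathbf 1_{[a,b]}(y)\,\mathrm dy .$$

The function $\psi$ is non-decreasing, $1$-Lipschitz and bounded by $b$. By Fubini's theorem,

$$L(r):=\frac{\mathbb E\psi(|r-\eta R|)-\psi(r)}{\eta M}=L_+(r)-L_-(r),$$

where

$$L_+(r)=\int_a^b\frac{N'(r+y)}{N(y)^2}\,\mathrm dy,\qquad L_-(r)=\int_0^r\psi'(y)N'(r-y)\,\mathrm dy .$$

The following estimates use (23) and are uniform in $r\le b$. In $L_+$, the range $a\le y\le r$, if non-empty, contributes at most $rN'(r)=o(1)$. On the remaining range $N(y)=(1+o(1))N(r+y)$, so integration gives

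$$L_+(r)=1/N(r\vee a)-1/\Lambda+o(1).$$

We have $L_-(r)\le N(r)$, and $L_-(r)=0$ for $r\le a$. For $2a\le r\le b$, the range $y\le r/2$ contributes at most $(r/2)N'(r/2)=o(1)$. On $[r/2,r]$ we have $\psi'=N(r)^{-2}+o(1)$, and $N'(r-y)$ integrates to $N(r/2)-N(0)=N(r)+o(1)$. Hence $L_-(r)=1/N(r)+o(1)$ there. Altogether,

$$L(r)=\begin{cases}1-1/\Lambda+o(1),&r\le a,\\ O(1),&a<r<2a,\\ -1/\Lambda+o(1),&2a\le r\le b.\end{cases} \tag{24}$$

**Step 4: upper bound on the mass.** For $r\le b$, (10) gives $r'\ge|r-\eta R|-\eta b$, so $\mathcal Ag\ge L(r)-b/M$. For $r>b$, it gives $r'\ge(b-\eta R)_+-\eta b$, so $\mathcal Ag\ge-L_-(b)-b/M=-1/\Lambda+o(1)$. Uniformly on $\Theta$,

$$\mathcal Ag\ge\mathbf 1_{r\le1}-1/\Lambda-O(1)\mathbf 1_{1<r<2a}+o(1).$$

Integrating and using (21), we find $\limsup\mu^\eta(r\le1)\le1/\Lambda$. If $p=0$, then $\Lambda$ is arbitrary and the proof is complete.

**Step 5: lower bound on the mass when $p>0$.** Since $r'\le r+\eta R$, we have $\mathcal Ag\le N(b)$ everywhere. For $r\le1$, the same inequality gives

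$$\mathcal Ag\le\int_a^b\frac{N'(y-1)}{N(y-1)^2}\,\mathrm dy\le1-\frac1{N(b)} .$$

Now let $2a\le r\le b$, and fix $\varepsilon>0$. Choose $\alpha>0$ so that the event $\mathsf F=\{\angle(u,U)<\alpha\}$ has probability at most $\varepsilon$. This event is independent of $R$.

Under A2 there is $h_0$ such that every geodesic segment whose endpoints subtend an angle at least $\alpha$ at $\theta^\star$ passes within distance $h_0$ of $\theta^\star$. This is the visibility property (Eberlein and O'Neill, 1973). Take $a\ge h_0$.

Let $h(\ell)$ be the distance from $\theta^\star$ to the point at arc length $\ell$ on $[\theta,X]$. The function $h$ is convex and $1$-Lipschitz. Outside $\mathsf F$, there is $\ell_0$ with $h(\ell_0)\le h_0$, and then $|\ell_0-r|\le h_0\le r/2$. For $\ell\le\ell_0$, convexity gives

$$h(\ell)\le r-\ell\,\frac{r-h_0}{r+h_0}\le r-\ell+\frac{2h_0\ell}r.$$

For $\ell\ge\ell_0$, we have $h(\ell)\le\ell-r+2h_0$. In either case,

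$$h(\ell)\le|r-\ell|+(4h_0/r)(\ell\wedge r).$$

On $\mathsf F$ we use $h(\ell)\le r+\ell=|r-\ell|+2(\ell\wedge r)$. Since $r'=h(\eta d)$ and $|d-R|\le b$,

$$r'\le|r-\eta R|+2(h_0/a+\mathbf 1_{\mathsf F})(\eta R\wedge r)+3\eta b .$$

As $\mathbb E[\eta R\wedge r]\le\eta MN(b)$, it follows that $\mathcal Ag\le L(r)+2(h_0/a+\varepsilon)\Lambda+o(1)$.

Integrate these bounds, using (24) and the fact that $\{1<r<2a\}$ and $\{r>b\}$ have vanishing mass. We obtain

$$\liminf\mu^\eta(r\le1)\ge1/\Lambda-2(h_0/a+\varepsilon)\Lambda .$$

Let $a\to\infty$, and then $\varepsilon\to0$. ∎

## D Proofs of Section 4

### D.1 Proof of Theorem 6

Let $\bar\tau=\mathbb E[\tau(\theta,Y_1)]$. By (3), with probability at least $1/2$,

$$\tau\ge\eta/\{2(1+r+R_{\rm med})\}. \tag{25}$$

Splitting according to whether $\rho(\theta^\star,Y_1)\le r/2$ gives $\bar\tau\le\eta\{2/r+G(r/2)\}$. Since $xG(x/2)\le2\int_0^{x/2}G$, it follows that $(r\wedge b)\bar\tau\le2\eta\,m(b)$ for every $b>0$.

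For $0<a<b$, take $g=(r\wedge b-a)_+$. By (10), the decrease of $g$ in one step is at most $\tau(r\wedge b)+(\eta R\wedge b)$. It is also at most $r$. Hence

$$Qg-g\ge-\min\{r,\ 3\eta\,m(bt)\}\qquad\text{on }\Theta. \tag{26}$$

Let $\lambda_a=1/\{2(1+(a\vee1)+R_{\rm med})\}$. For $r\le a$, (10) and (25) give

$$Qg-g\ge\lambda_a\int_a^bG\big((y+a)t/\lambda_a\big)\,\mathrm dy\ge\lambda_a^2\eta\,\{m(bt)-m(2at/\lambda_a)\}. \tag{27}$$

(a) Suppose that $\mu$ is stationary, and choose $a$ with $\mu(r\le a)>0$. By (26) and (27),

$$\mu(r\le a)\,\lambda_a^2\eta\Big\{1-\frac{m(2at/\lambda_a)}{m(bt)}\Big\}\le\int\min\Big\{\frac r{m(bt)},\,3\eta\Big\}\,\mathrm d\mu .$$

As $b\to\infty$, we have $m(bt)\to\infty$. The left side has a positive limit, while the right side tends to zero by dominated convergence. So no stationary law exists.

The kernel $Q$ maps bounded continuous functions to continuous functions. Thus any vague limit point $\nu$ of $n^{-1}\sum_{k<n}Q^k(\theta_0,\cdot)$ satisfies $\nu Q\le\nu$. Both sides have the same finite mass, so $\nu Q=\nu$, and therefore $\nu=0$. Since $1-D^2$ vanishes at infinity, $\mathcal E_n\to1$.

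(b) Constants may now depend on $\pi$. Let $\delta$ be as in Appendix B.1, and note that

$$\mathbb E[R\wedge\eta R^2]=2\eta\int_0^tsG(s)\,\mathrm ds+\int_t^\infty G .$$

Since $M$ and $J$ are bounded, Theorem 1 bounds the first term by $C\delta$. For the second, take $a=\lambda_1/4$, so that $\lambda_a=\lambda_1$. Then (26) and (27) give

$$(Qg-g)/\eta\ge\lambda_1^2\int_{t/2}^{bt}G-CW.$$

By (14), letting $b\to\infty$, we get $\int_{t/2}^\infty G\le C\delta$. This proves the lower bound.

For the upper bound, let $\Phi(z)=(1+\|z\|^2)^{1/2}-1$ and $V(\theta)=\Phi(u)$, the Huber function of Durmus et al. (2021). The function $\Phi$ is convex, with gradient and Hessian bounded by $1$. By (11),

$$V(\theta')\le\Phi((1-\tau)u+\tau Z)\le(1-\tau)V(\theta)+\tau\langle\nabla\Phi((1-\tau)u),Z\rangle+2\eta\,(R\wedge\eta R^2).$$

The middle term has mean zero, because $\tau$ is independent of $Z$ and $\mathbb EZ=0$. By (25) and $V\ge r^2/(2+r)$, we have $\bar\tau V\ge c\eta W$. Hence

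$$QV-V\le-c\eta W+2\eta\,\mathbb E[R\wedge\eta R^2],$$

and summation finishes the proof. ∎

### D.2 Proofs of Corollaries 7 and 8

We have $J/\eta\ge\mathbb E[(R\wedge t)^2]/(4M)$ and $M\le1+\mathbb E[(R\wedge t)^2]^{1/2}$. So $J/\eta\to\infty$ if $\mathbb ER^2=\infty$. By Theorem 1, an error of order $\eta$ therefore forces $\mathbb ER^2<\infty$. It also forces $B\to0$, that is, $\mathbb EZ=0$.

Conversely, these two conditions give $J\le\eta\,\mathbb ER^2$ and $B\le\eta\,\mathbb ER^2$. Theorem 2, Proposition 4(a) and Theorem 6(b) complete the proof of Corollary 7.

The table follows from (13). For its third and fourth rows, the middle term of (13) has order $\zeta(t)\log M$, and the other two terms are $O(\zeta(t))$.

A standard Cauchy vector is isotropic with $G(s)\asymp1/s$, so (4) and (8) hold. If $\Theta$ has no Euclidean factor, Proposition 4(b) and Corollary 3 give consistency. If $\Theta=\mathbb R\times\Theta'$, the real coordinate, centered at $\theta^\star$, follows the linear recursion $z_{n+1}=(1-\eta)z_n+\eta Z_{n+1}^{(1)}$. Its stationary law is that of $\sum_{k\ge0}\eta(1-\eta)^kZ_{k+1}^{(1)}$, which is standard Cauchy for every $\eta$. This proves Corollary 8. ∎

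### D.3 Proof of Proposition 9

Since $m\ge1$ and $m(s)/s\to0$, there is $T=T_n\ge n$ with $T=n\,m(T)$. Then $nG(T)=\zeta(T)\to0$. Write $R_i=\rho(\theta^\star,X_i)$. With probability tending to one, $R_i\le T$ for all $i\le n$, and $\hat\theta_n$ minimizes the convex function

$$f_n(\theta)=\frac1T\sum_{i=1}^n\{\rho^2(\theta,X_i)-R_i^2\}\mathbf 1_{R_i\le T}.$$

Fix $\varepsilon\in(0,1]$ and $\theta$ with $r=\varepsilon$. By (7), $\rho^2(\theta,X)-R^2=r^2-2\langle u,Z\rangle+\Delta(\theta,X)$. So H2, (8) and $\zeta(T)\to0$ give

$$\mathbb Ef_n(\theta)\ge c_0\varepsilon^2+o(1).$$

Also $|\rho^2(\theta,X)-R^2|\le1+2R$, so Lemma 10(a) gives

$$\mathrm{Var}\,f_n(\theta)\le\frac{\mathbb E[(1+2R)^2;R\le T]}{T\,m(T)}\to0 .$$

The Lipschitz constant of $f_n$ on $\{r\le1\}$ is at most $2T^{-1}\sum_i(1+R_i)\mathbf 1_{R_i\le T}$. This has mean at most $2$, so it is bounded in probability. Covering the compact sphere $\{r=\varepsilon\}$ by a fine finite net, we conclude that $f_n>0=f_n(\theta^\star)$ on the whole sphere with probability tending to one. On this event, convexity places the minimizer inside the sphere. ∎
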